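# A Short Proof of Correctness of an Algorithm for Separable Convex Optimization with Linear Ascending Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akhil and Sundaresan gave an algorithm that minimizes a separable convex function, not necessarily smooth or strictly convex, under linear ascending constraints. This paper gives a short proof that their algorithm, unchanged, terminates at an optimal point. Three different tests in each iteration turn out to compare values of a single sequence of partial sums, and the iteration cuts the index set at the first maximum of this sequence. Feasibility then follows from one loop invariant, and optimality from one summation by parts. No polymatroid theory is needed.

## 1. Introduction

We study the following resource allocation problem. For $e=1,\dots,n$, we are given a convex function $w_e:[0,b_e)\to\overline{\mathbb R}=[-\infty,+\infty]$, where $0<b_e\le\infty$, a bound $\beta(e)\in(0,b_e]$, and a real number $\alpha(e)\ge0$. Problem $\Pi$ is to minimize
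$$W(x):=\sum_{e=1}^n w_e(x(e))$$
over $x\in\mathbb R^n$, subject to
$$0\le x(e)\le\beta(e)\qquad(1\le e\le n),\tag{1}$$
$$\sum_{e=1}^l x(e)\ge\sum_{e=1}^l\alpha(e)\qquad(1\le l\le n),\quad\text{with equality for } l=n.\tag{2}$$
The problem occurs in inventory control and in power allocation for wireless systems. See the survey of Akhil and Sundaresan [2] for these and other applications.

Morton et al. [8] solved $\Pi$ for weighted power functions and identified its feasible set with the bases of a polymatroid. Padakandla and Sundaresan [9] treated strictly convex $\mathcal C^1$ functions under conditions on their slopes, and proved optimality by checking the Karush-Kuhn-Tucker conditions. Akhil et al. [1] and D'Amico et al. [4] relaxed the slope conditions. Wang [12] and Vidal et al. [11] gave different algorithms with better worst-case bounds.

Akhil and Sundaresan [2, Th. 3] extended the algorithm of [1, 9] to functions with corners and linear pieces. A marginal cost then determines only an interval of values for each variable. Their algorithm therefore has two subroutines, one to break ties between indices and one to choose values in these intervals. Theirs is the only proof of the theorem that we know. It consists of eight lemmas and two propositions, and it also quotes three results: a restriction theorem for polymatroids [5], the reduction of Morton et al. [8], and Groenevelt's optimality criterion [6]. (Our numbering and comparisons refer to the arXiv version of [2].)

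We prove the same theorem with four short lemmas, using only elementary facts about convex functions of one variable. To each iteration we attach a sequence $U$ of partial sums. Detecting a tie, breaking a tie, and updating the list of indices in the second subroutine all amount to a comparison $U(l)\ge U(k)$. The first subroutine is thus a search for a maximum, and the properties that [2] derives by separate manipulations of sums become properties of that maximum. The proof also covers infinite bounds and infinite slopes.

Several ingredients have precedents. Cutting at an extremum of partial sums is familiar from separable optimization over base polyhedra (Fujishige [5, Sec. 8], Bach [3]) and from isotonic regression (Jordan et al. [7]). Wang [12] uses the record values of similar sums to discard constraints. Our summation by parts is the usual Lagrangian certificate, whose multipliers are differences of marginal costs, as in [9, 4]. The invariant and the two cases in Lemma 4 are adapted from [2, Lemmas 6 and 7]. Our contribution is to read the algorithm of [2] in terms of $U$, and the shorter proof that results.

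Section 2 fixes conventions and records a supporting line inequality. Section 3 states the algorithm and the theorem, and Section 4 concludes. The proof of the theorem is in the Appendix.

## 2. Preliminaries

For a vector $z$ and indices $l\le k$, write
$$z[l,k):=\sum_{e=l}^{k-1}z(e).$$

Each $w_e$ is understood to be proper (never $-\infty$ and somewhere finite), so that its one-sided derivatives are defined, and lower semicontinuous. If $b_e<\infty$, then $w_e(b_e)$ means the limit from the left. We explain after Theorem 1 why semicontinuity must be understood.

Let $w_e^-$ and $w_e^+$ be the left and right derivatives. As usual, both are $-\infty$ to the left of the interval on which $w_e$ is finite, and $+\infty$ to its right. They satisfy $w_e^-(\zeta)\le w_e^+(\zeta)\le w_e^-(\zeta')$ for $\zeta<\zeta'$ [10, Th. 24.1].

For $\eta\in\overline{\mathbb R}$, the generalized inverses $H_e^-(\eta)$ and $H_e^+(\eta)$ of [2] are obtained by clipping $\inf\{\zeta:w_e^+(\zeta)\ge\eta\}$ and $\sup\{\zeta:w_e^-(\zeta)\le\eta\}$, respectively, to $[0,\beta(e)]$. By the inequalities just quoted,
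$$
\begin{aligned}
H_e^-(\eta)&=\text{length of }\{\zeta\in(0,\beta(e)):w_e^+(\zeta)<\eta\},\\
H_e^+(\eta)&=\text{length of }\{\zeta\in(0,\beta(e)):w_e^+(\zeta)\le\eta\},
\end{aligned}\tag{3}
$$
and both sets are initial segments of $(0,\beta(e))$. So $H_e^+$ is the distribution function of $w_e^+$. It is nondecreasing and right-continuous on $\overline{\mathbb R}$, with $H_e^+(+\infty)=\beta(e)$. Its left limit at $\eta>-\infty$ is $H_e^-(\eta)$, and $H_e^-(-\infty)=0$. We write $H^\pm(\eta)$ for the vectors with components $H_e^\pm(\eta)$.

The following lemma is the supporting line inequality, with infinite slopes allowed.

**Lemma 1.** *Let $u,v\in[0,\beta(e)]$ be real numbers with $H_e^-(\eta)\le u\le H_e^+(\eta)$ and $w_e(v)<\infty$. If $\eta=-\infty$, then $v\ge u$. If $\eta=+\infty$, then $v\le u$. If $\eta$ is finite, then*
$$w_e(v)\ge w_e(u)+\eta\,(v-u).\tag{4}$$

**Proof.** Assume $v\ne u$, and let $\zeta$ lie strictly between them. By (3) and the finiteness of $w_e(v)$,
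$$\eta\le w_e^+(\zeta)<+\infty\quad\text{if } v>u,\qquad\qquad -\infty<w_e^+(\zeta)\le\eta\quad\text{if } v<u.$$
This proves the first two claims. If $\eta$ is finite, then so is $w_e^+(\zeta)$, and convexity gives
$$w_e(v)\ge w_e(\zeta)+w_e^+(\zeta)(v-\zeta)\ge w_e(\zeta)+\eta\,(v-\zeta).$$
Let $\zeta\to u$ and use lower semicontinuity. ∎

## 3. The Algorithm and the Main Result

We now restate the algorithm of [2, Sec. 3]. Only the notation is changed.

**Algorithm 1.** Put $s(0)=n+1$. For $j=1,2,\dots$, do the following with $q=s(j-1)$.

1. For $1\le l<q$, let $\eta_l$ be the least $\eta\in\overline{\mathbb R}$, if there is one, such that
$$H^-(\eta)[l,q)\le\alpha[l,q)\le H^+(\eta)[l,q).\tag{5}$$
2. Let the *level* $\Gamma_j$ be the least of the $\eta_l$ that exist. Call the indices $l_1>\dots>l_r$ attaining it *tied*. Put $h^\pm=H^\pm(\Gamma_j)$.
3. Obtain $s(j)$ from Subroutine 1. Obtain $x(e)$ on the $j$th *block* $s(j)\le e<q$ from Subroutine 2.
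4. Stop if $s(j)=1$.

The first subroutine selects one tied index.

**Subroutine 1.** Start with $i=1$ and $t=r$. While $i<t$, increase $i$ by one if $h^+[l_t,l_i)\ge\alpha[l_t,l_i)$, and decrease $t$ by one otherwise. Return $s(j)=l_i$.

The second fills the block from right to left, in one or more passes.

**Subroutine 2.** Let $s=s(j)$, and let $I$ be the set of tied indices larger than $s$. Start with $a=q$ and $J=I\cup\{s\}$.

1. Let $\gamma=\min_{l\in J}(\alpha-h^-)[l,a)$. Let $c$ be the smallest $l\in J$ attaining this minimum, and let $p=\max J$.
2. For $p\le e<a$, choose $x(e)\in[h^-(e),h^+(e)]$ so that $x[p,a)=\gamma+h^-[p,a)$. For $c\le e<p$, put $x(e)=h^-(e)$.
3. Stop if $c=s$. Otherwise replace $J$ by $\{s\}\cup\{l\in I: l<c,\ h^+[l,c)\ge\alpha[l,c)\}$, replace $a$ by $c$, and return to step 1.

In [2], our $a$, $p$, $c$ and $J$ are called $l_0^m$, $l_1^m$, $l_t^m$ and $I_m\cup\{s(j)\}$.

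**Theorem 1** (Akhil and Sundaresan [2, Th. 3])**.** *Suppose that $\Pi$ has a feasible point. Then every step of Algorithm 1 can be carried out, and the algorithm stops after at most $n$ iterations. Whatever choices are made in Subroutine 2, the output is feasible and minimizes $W$ over the feasible set.*

We have made explicit two conventions that are tacit in [2]. The theorem is false without either, as examples with $n=2$ and $\beta=(1,1)$ show.

- *Levels may be infinite.* Take $\alpha=(1,0)$ and $w_e(\zeta)=\zeta^2$. In the first iteration, $\eta_2=-\infty$. If this value were discarded, the output would be the infeasible point $(1/2,1/2)$.
- *Costs are lower semicontinuous.* Take $\alpha=(0,1)$, $w_2=0$, $w_1(0)=1$, and $w_1(\zeta)=\zeta$ for $\zeta>0$. Then $\Pi$ has no minimizer.

Theorem 1 is proved in the Appendix.

## 4. Conclusion

Each iteration of Algorithm 1 cuts the remaining indices at the first maximum of a sequence of partial sums. Because the cut is at a maximum, Subroutine 2 can always complete the block. Because it is at the first maximum, the next level is strictly larger. Increasing levels and tight constraints at the cuts then certify optimality directly, with no appeal to polymatroids.

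## Appendix A. Proof of correctness and optimality

Assume throughout that $\Pi$ has a feasible point. We first analyze a single iteration and then combine the blocks.

### A.1. Feasibility of an iteration

Fix an iteration $j$, with $q=s(j-1)>1$. We begin by showing that only the right inequality in (5) matters.

**Lemma 2.** *The level $\Gamma_j$ exists, and an index $l<q$ is tied if and only if $h^+[l,q)\ge\alpha[l,q)$.*

**Proof.** If the right inequality in (5) has a solution, then by right continuity it has a least solution $\theta\in\overline{\mathbb R}$. Since $H^+(\eta)[l,q)<\alpha[l,q)$ for all $\eta<\theta$, taking the left limit gives $H^-(\theta)[l,q)\le\alpha[l,q)$. This also holds if $\theta=-\infty$, because $H^-(-\infty)=0$. Thus $\eta_l$ exists exactly when the right inequality has a solution, and it is the least such solution.

Any feasible $y$ gives
$$\alpha[1,q)\le y[1,q)\le\beta[1,q)=H^+(+\infty)[1,q).$$
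So $\eta_1$ exists, and hence so does $\Gamma_j$. Finally, the right inequality holds at $\Gamma_j$ exactly when $\eta_l$ exists and is at most $\Gamma_j$, that is, when $l$ is tied. ∎

Now let $B=\alpha[1,n+1)$ and define
$$U(l):=\sum_{e=l}^{q-1}\bigl(\min\{h^+(e),B\}-\alpha(e)\bigr)\qquad(1\le l\le q).$$
The cap $B$ serves only to keep $U$ finite. For $1\le l\le k\le q$,
$$h^+[l,k)\ge\alpha[l,k)\iff U(l)\ge U(k).\tag{6}$$
Indeed, if $h^+(e)>B$ for some $l\le e<k$, both sides are true. Otherwise they are the same inequality.

With (6), the output of Subroutine 1 can be read off.

**Lemma 3.** *The index $s=s(j)$ is the smallest maximizer of $U$ on $\{1,\dots,q\}$. If $s>1$, then $\Gamma_{j+1}>\Gamma_j$.*

**Proof.** By Lemma 2 and (6), the tied indices are the $l<q$ with $U(l)\ge U(q)$. There is at least one, so the smallest maximizer of $U$ is tied. Each step of Subroutine 1 compares two indices $l_t<l_i$. It discards $l_i$ if $U(l_t)\ge U(l_i)$, and it discards $l_t$ if $U(l_t)<U(l_i)$. The smallest maximizer is never discarded, so it is returned.

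If $s>1$, Lemma 2 provides an index $l<s$ that is tied in iteration $j+1$. Since $U(l)<U(s)$, (6) and (5) give
$$H^+(\Gamma_j)[l,s)<\alpha[l,s)\le H^+(\Gamma_{j+1})[l,s).$$
Hence $\Gamma_j<\Gamma_{j+1}$. ∎

We turn to Subroutine 2.

**Lemma 4.** *Subroutine 2 can be carried out and terminates. Its output satisfies $h^-\le x\le h^+$ on the block, and*
$$x[l,q)\le\alpha[l,q)\qquad(s\le l<q),\quad\text{with equality for } l=s.\tag{7}$$

**Proof.** We show that every pass starts with
$$J=\{l: s\le l<a,\ U(l)\ge U(a)\}\qquad\text{and}\qquad h^-[l,a)\le\alpha[l,a)\ \text{ for all } l\in J.\tag{8}$$
For the first pass this follows from Lemma 2, (6) and (5). Taking $l=s$ there shows that $h^-$ is finite on the block.

Suppose that a pass starts with (8). Then $\gamma\ge0$. Since $p\in J$, the definition of $\gamma$ and (6) give
$$h^-[p,a)\le\gamma+h^-[p,a)\le\alpha[p,a)\le h^+[p,a),$$
so the choice in step 2 is possible. For any such choice and any $l$ with $c\le l<a$,
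$$
\begin{aligned}
x[l,a)&\le h^+[l,a)<\alpha[l,a)&&\text{if } l\notin J,\\
x[l,a)&=\gamma+h^-[l,a)\le\alpha[l,a)&&\text{if } l\in J,\text{ with equality for } l=c.
\end{aligned}\tag{9}
$$
The first line uses (8) and (6). The second uses $l\le p$ and the definitions of $\gamma$ and $c$.

If $c>s$, let $J'=\{l:s\le l<c,\ U(l)\ge U(c)\}$. Then $s\in J'$ because $s$ maximizes $U$, and $J'\subseteq J\subseteq I\cup\{s\}$ because $U(c)\ge U(a)$. So, by (6), $J'$ is the set formed in step 3. Moreover, for $l\in J'\subseteq J$,
$$(\alpha-h^-)[l,c)=(\alpha-h^-)[l,a)-\gamma\ge0.$$
Thus the next pass also starts with (8).

The passes fill consecutive nonempty ranges $c\le e<a$ until they reach $s$. Adding (9) over the passes gives (7). ∎

### A.2. Proof of Theorem 1

By Lemmas 2–4, every iteration can be carried out. Since $s(j)<s(j-1)$, the algorithm stops after $\tau\le n$ iterations, with $s(\tau)=1$.

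The output $x$ satisfies (1), because $H_e^\pm$ take values in $[0,\beta(e)]$. Adding (7) over the blocks gives $x[l,n+1)\le\alpha[l,n+1)$ for all $l$, with equality at every $s(j)$, and in particular at $l=1$. Subtracting from the total,
$$x[1,l)\ge\alpha[1,l)\qquad(1\le l\le n+1),\quad\text{with equality for } l=s(0),\dots,s(\tau).\tag{10}$$
So $x$ satisfies (2) and is feasible.

It remains to show that $W(y)\ge W(x)$ for every feasible $y$, and we may assume $W(y)<\infty$. Put $D_j=(y-x)[1,s(j))$. By (2) and (10), $D_j\ge0$ for all $j$, and $D_0=D_\tau=0$. The sum of $y-x$ over the $j$th block is $D_{j-1}-D_j$.

Suppose first that all levels are finite. For $e$ in the $j$th block, apply (4) with $u=x(e)$, $v=y(e)$ and $\eta=\Gamma_j$. Adding these inequalities, summing by parts and using Lemma 3, we get
$$W(y)\ \ge\ W(x)+\sum_{j=1}^{\tau}\Gamma_j\,(D_{j-1}-D_j)\ =\ W(x)+\sum_{j=1}^{\tau-1}(\Gamma_{j+1}-\Gamma_j)\,D_j\ \ge\ W(x).\tag{11}$$

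Since the levels increase strictly, the only possible infinite levels are $\Gamma_1=-\infty$ and $\Gamma_\tau=+\infty$. In the first case, Lemma 1 gives $y\ge x$ on the first block, where $y-x$ sums to $-D_1\le0$. In the second, it gives $y\le x$ on the last block, where $y-x$ sums to $D_{\tau-1}\ge0$. So $y=x$ on any block with an infinite level, and (4) holds there for every real $\eta$. Replace the infinite levels by real numbers that keep the sequence of levels nondecreasing. Then (11) applies as before, and $x$ is optimal. ∎
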